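# The Square-Root Split Is the Worst: Minimax Regret of Block Ensembles for Top-$K$ Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Deep UCB1 algorithm of Rawson and Freeman cuts a log of $t$ rewards into $\sqrt t$ blocks, trains a network on each block, and ranks items using the averaged predictions. We ask how well such an ensemble can rank when both the training procedure and the combining rule are chosen optimally. For an i.i.d. log and a Barron class in dimension $d\ge2$, we determine the minimax prediction error and top-$K$ regret up to logarithms. The result covers every number of blocks $W$, every block size $n$, and every report length above a polylogarithmic number of bits per member and query. With short reports, the squared error has order
$$\max(n,W)^{-\frac{d+2}{2d+2}}\,\min(n,W)^{-\frac1{d+1}} .$$
Thus $n=W=\sqrt t$ is the worst of all splits, and in high dimension it halves the exponent. At this split no combining rule improves on averaging, and recovering the pooled rate takes $t^{1/2-1/(d(d+1))}$ bits per member. The lower bound rests on a noise-splitting bound for the Fisher information of a report along a direction that its sender cannot identify.

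**Keywords:** Ensemble, Ranking, Regret, Neural Network, Barron Class, Minimax Rate, Communication Constraint

## 1. Introduction

A system that selects information for a user must score new items from a growing log of feedback. One way to manage the log is to cut it into blocks, train a model on each, and consult all the models when an item arrives. The Deep UCB1 ranking algorithm [RF21] does this with $\sqrt t$ blocks, so that its reward estimate is an average to which a concentration inequality can be applied. Private prediction [PAE+17] and machine unlearning [BCC+21] use the same design.

Averaging reduces noise, but a neural network must also discover which features matter. A feature can be plain in the whole log and invisible in every block. Members trained for the purpose, or a better combining rule, might recover such features.

In this work, we find how much can be recovered. Section 2 reviews related results and Section 3 defines block ensembles. Section 4 constructs an optimal ensemble, and Section 5 compares splits. Section 6 states the bounds and Section 7 concludes. Proofs are in the appendix.

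## 2. Previous Work

Averaging over blocks preserves the optimal rate of kernel ridge regression when the blocks are not too numerous [ZDW15]. Its effect on empirical risk minimizers is studied in [RN16]. Sparse regression can reach the pooled rate by averaging debiased coefficient vectors and then thresholding [LLST17], but this needs the coefficients and not only the predictions. The closest antecedents of our bound for averages are the bias-variance inequalities for sparse models of [DS23] and the gap between linear and thresholding estimators [DJ98].

Distributed estimation allows arbitrary messages of limited length. Minimax rates for Sobolev-type classes are known [ZL18], [SZ20], and [YGH25] covers all block sizes. Lower bounds for sparse parameters appear in [Sha14], [BGM+16] and [ACST22]. In these problems one set of messages must determine the entire function or vector. An ensemble member sees the query first and answers each query afresh, so those bounds do not apply to it. Query-dependent messages were considered in [PKP06], which studies consistency with one observation per member. We know of no earlier minimax rate for them over a neural network class.

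Our proof uses the integration by parts behind the van Trees inequality [GL95] and the trace bound for quantized Fisher information of [BHÖ20]. The trace bound alone is not enough, because the direction that matters here depends on the unknown function. Handling that dependence is the main new step.

## 3. Block Ensembles

Fix $d\ge2$ and put $\alpha=1/d$. Contexts are uniform on $[0,1]^d$. Let $\phi_1=1,\phi_2,\dots$ be the real orthonormal Fourier basis, ordered by the length of the frequency, so that $|\phi_k|\le\sqrt2$. The mean reward belongs to
$$\mathcal B=\Big\{f=\sum_k\theta_k\phi_k:\ \sum_k k^{\alpha}|\theta_k|\le1\Big\}.$$
The $k$th frequency has length of order $k^\alpha$, so this is the periodic form of Barron's class [Bar93]. Barron's condition underlies the network convergence theorem [GKKW02, Theorem 16.3] used in [RF21].

The log consists of $t=nW\ge3$ independent pairs $(X,Y)$ with $Y\mid X\sim\mathcal N(f(X),1)$. It is cut into blocks $S_1,\dots,S_W$ of size $n$. Write $L=\ln t$.

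A **$b$-bit ensemble** answers a query as follows. Member $i$ sends a report $M_i\in\{0,1\}^b$, which is any measurable function of $S_i$ and the query. A combiner answers using the reports and the query. All parties may share an independent random seed. There is no limit on architecture, loss or computation. Means, medians, votes and bonuses computed from the members' finite-precision outputs are all included.

When the query is a fresh context $x$ and the answer is $\hat f(x)$, define
$$\mathrm{Err}^*(n,W,b)=\inf_{\text{ensembles}}\ \sup_{f\in\mathcal B}\mathbb E\big(\hat f(x)-f(x)\big)^2 .$$
Define $\mathrm{Err}^*_{\rm avg}(n,W)$ in the same way over averages $\frac1W\sum_i\hat f_i(S_i,x)$ of arbitrary real-valued predictors, with no limit on precision.

### 3.1 Top-$K$ Ranking

Fix $1\le K<N$. The query is now a list $\mathbf x=(x_1,\dots,x_N)$ of fresh independent contexts, and the answer is a set $D$ of $K$ indices. The regret is
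$$\mathrm{Reg}(f)=\mathbb E\Big[\max_{|A|=K}\sum_{j\in A}f(x_j)-\sum_{j\in D}f(x_j)\Big].$$
Its minimax value is $\mathrm{Reg}^*(n,W,b)$. Ranking by a predictor loses at most $\sum_j|\hat f(x_j)-f(x_j)|$, so
$$\mathrm{Reg}^*(n,W,Nb)\le N\sqrt{\mathrm{Err}^*(n,W,b)}.\tag{1}$$
Positive constants $c,C$ depend only on $d$ and $N$ and may change between lines.

## 4. The Band Ensemble

For a subsample of size $s$, let $\hat\theta_k=\frac1s\sum Y\phi_k(X)$. To *threshold at size $s$*, replace $\hat\theta_k$ by zero if $|\hat\theta_k|\le2\lambda$, where $\lambda=C\sqrt{L/s}$, and clip it to $[-1,1]$ otherwise.

*Band $p$* is the index set $\{p,\dots,2p-1\}$. For real $p\ge1$ define
$$u_p(b)=\min\{t,\ \max(n,\,Wb,\,tb/p)\},\qquad r_p(b)=\min\Big\{\frac pt,\ \frac{p^{-\alpha}}{\sqrt{u_p(b)}}\Big\}.$$
Here $p/t$ is the cost of estimating band $p$ linearly. The quantity $u_p$ is the effective sample size available for finding its large coefficients.

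**Algorithm 1: Band Ensemble.** The inputs are a query $x$ and an integer budget $\beta\ge1$. For each $p=1,2,4,\dots$ with $p\le t^{d/2}$:

1. If $r_p(\beta)=p/t$, each member reports $\sum_{k=p}^{2p-1}\hat\theta_k\phi_k(x)$, and the combiner averages.
2. Otherwise, act according to the largest of $n$, $W\beta$ and $t\beta/p$.
   - If it is $n$, member 1 thresholds its coefficients at size $n$ and reports the resulting value at $x$.
   - If it is $W\beta$, each member reports its first $\min(\beta,n)$ log entries. The combiner pools them and thresholds at size $u_p(\beta)$.
   - If it is $t\beta/p$, each member reports $\min(\beta,p)$ coefficients of the band, with indices assigned cyclically. The combiner averages the copies of each coefficient and thresholds at size $u_p(\beta)/2$.

The output is the sum of the band estimates at $x$. Each reported number is stored in $CL$ bits.

## 5. Comparison of Splits

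The table lists minimax squared errors, up to logarithms, obtained from the theorems of Section 6. "Any rule" refers to reports of polylogarithmic length.

| Design | Squared error | Exponent as $d\to\infty$ |
|---|---|---|
| One learner, whole log | $t^{-\frac{d+2}{2d+2}}$ | $1/2$ |
| $W=t^{1/4}$, average or any rule | $t^{-\frac{3d+8}{8d+8}}$ | $3/8$ |
| $W=t^{1/2}$, average or any rule | $t^{-\frac{d+4}{4d+4}}$ | $1/4$ |
| One learner, only $t^{1/2}$ entries | $t^{-\frac{d+2}{4d+4}}$ | $1/4$ |
| $W=t^{3/4}$, any rule | $t^{-\frac{3d+8}{8d+8}}$ | $3/8$ |
| $W=t^{3/4}$, average | $\min\{t^{-\frac{d+8}{8d+8}},\,t^{-\frac2{d+2}}\}$ | $1/8$ |

In high dimension, the square-root split has almost the same exponent as discarding every block but one. On a Sobolev ellipsoid, by contrast, a truncated Fourier series is rate optimal and linear in the data, so every split is free. The loss in the table comes from having to select features.

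## 6. Regret Bounds Analysis

We need the following special case of the Poincaré inequality under Dobrushin's condition.

**Theorem 1** ([Wu06]). *Let $\nu$ be a law on a product of $m$ Polish spaces. Suppose that changing one coordinate changes the conditional law of any other, given the rest, by at most $1/(2m)$ in total variation. Then every bounded measurable $F$ satisfies*
$$\mathrm{Var}_\nu F\le2\sum_{j=1}^m\mathbb E_\nu\mathrm{Var}_\nu(F\mid\omega_{-j}).$$

To state the main result, put $u=\max(n,Wb)$, $v=\min(n,Wb)$ and
$$\rho(b)=\max\Big\{t^{-\frac{d+2}{2d+2}},\ \ u^{-1/2}\min\big\{v^{-\frac1d},\ (t/\sqrt u)^{-\frac1{d+1}}\big\}\Big\}.$$

**Theorem 2.** *For all $n,W$ and all $b\ge1$,*
$$\mathrm{Err}^*(n,W,b)\ge cL^{-2}\rho(b),\qquad \mathrm{Reg}^*(n,W,b)\ge cL^{-1}\sqrt{\rho(b)}.$$
*For $b\ge CL^2$, Algorithm 1 gives*
$$\mathrm{Err}^*(n,W,b)\le CL^{5/2}\rho(b),\qquad \mathrm{Reg}^*(n,W,b)\le CL^{5/4}\sqrt{\rho(b)}.$$

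At $b=1$ we have $t/\sqrt u=v\sqrt u\ge v^{3/2}$, which gives
$$\rho(1)=\max(n,W)^{-\frac{d+2}{2d+2}}\min(n,W)^{-\frac1{d+1}}=t^{-\frac1{d+1}}\max(n,W)^{-\frac d{2d+2}}.$$
A polylogarithmic $b$ changes this only by logarithms. The rate is symmetric in $n$ and $W$ and is worst at $n=W$. At that split, $\rho(b)$ equals the pooled rate exactly when $b\ge t^{1/2-1/(d(d+1))}$. For large $d$, each report must therefore be nearly as long as its block, on the scale of exponents.

**Theorem 3.** *Let $\bar\rho=\min\{n^{-\frac{d+2}{2d+2}}W^{-\frac1{d+1}},\ t^{-\frac2{d+2}}\}$. Then*
$$c\bar\rho\le\mathrm{Err}^*_{\rm avg}(n,W)\le C\sqrt L\,\bar\rho .$$

So for $W\le n$, an average of suitably trained members matches the best rule with short reports. For $d\ge3$ it is polynomially worse once $W$ is polynomially larger than $n$.

**Corollary 4.** *Suppose that round $t=1,\dots,T$ is ranked by a $\lceil C\ln^2T\rceil$-bit ensemble with $\lfloor\sqrt t\rfloor$ blocks of size $\lfloor\sqrt t\rfloor$, taken from an i.i.d. log independent of that round's query. Up to logarithms, the minimax cumulative regret is $T^{\frac{7d+4}{8d+8}}$. With one block of size $t$ it is $T^{\frac{3d+2}{4d+4}}$.*

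These results assume independent blocks, as the analysis in [RF21] does. When Deep UCB1 runs online, earlier networks influence later blocks through the chosen arms and stored residuals, and our lower bounds do not cover that feedback. They also do not conflict with the regret bound of [RF21], which concerns problems where one arm is best in every context. Our upper bounds use the known context distribution.

## 7. Conclusion

The minimax rate of a block ensemble on the Barron class is set by two amounts of data: what one member sees, and what all members can report together. A few large blocks let a member find the features, while many small blocks let the combiner find them. With short reports, the square-root split minimizes the larger of the two amounts. It remains open how much of this loss adaptive data collection can recover.

## References

[ACST22] J. Acharya, C. Canonne, Z. Sun, H. Tyagi. The role of interactivity in structured estimation. arXiv:2203.06870, 2022.

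[Bar93] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.

[BCC+21] L. Bourtoule et al. Machine unlearning. *IEEE Symposium on Security and Privacy*, 2021.

[BGM+16] M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

[BHÖ20] L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

[DJ98] D. Donoho, I. Johnstone. Minimax estimation via wavelet shrinkage. *Ann. Statist.*, 1998.

[DS23] A. Derumigny, J. Schmidt-Hieber. On lower bounds for the bias-variance trade-off. *Ann. Statist.*, 2023.

[GKKW02] L. Györfi, M. Kohler, A. Krzyżak, H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[GL95] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli*, 1995.

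[LLST17] J. Lee, Q. Liu, Y. Sun, J. Taylor. Communication-efficient sparse regression. *JMLR*, 2017.

[PAE+17] N. Papernot et al. Semi-supervised knowledge transfer for deep learning from private training data. *ICLR*, 2017.

[PKP06] J. Predd, S. Kulkarni, H. V. Poor. Consistency in models for distributed learning under communication constraints. *IEEE Trans. Inf. Theory*, 2006.

[RF21] M. Rawson, J. Freeman. Deep upper confidence bound algorithm for contextual bandit ranking of information selection. arXiv, October 2021.

[RN16] J. Rosenblatt, B. Nadler. On the optimality of averaging in distributed statistical learning. *Information and Inference*, 2016.

[Sha14] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.

[SZ20] B. Szabó, H. van Zanten. Adaptive distributed methods under communication constraints. *Ann. Statist.*, 2020.

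[Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[Wu06] L. Wu. Poincaré and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition. *Ann. Probab.*, 2006.

[YGH25] D. Yuan, T. Guo, Z. Huang. Distributed nonparametric estimation: from sparse to dense samples per terminal. arXiv:2501.07879, 2025.

[ZDW15] Y. Zhang, J. Duchi, M. Wainwright. Divide and conquer kernel ridge regression. *JMLR*, 2015.

[ZL18] Y. Zhu, J. Lafferty. Distributed nonparametric regression under communication constraints. *ICML*, 2018.

## Appendix

### A. Preliminaries

*Proof of Theorem 1.* We recall the standard argument. Let $\mathsf P$ be the Markov operator that resamples a uniformly chosen coordinate from its conditional law. Couple maximally the updates of two states that differ in one coordinate. Their expected Hamming distance becomes at most $1-\frac1m+\frac1{2m}$, so $\mathsf P$ contracts Hamming Lipschitz constants by $1-\frac1{2m}$.

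For bounded centered $F$ it follows that $\|\mathsf P^sF\|_\infty=O\big((1-\frac1{2m})^s\big)$. Since $\mathsf P$ is self-adjoint on $L^2(\nu)$, the spectral theorem gives $\langle F,(\mathrm{Id}-\mathsf P)F\rangle\ge\frac1{2m}\mathrm{Var}F$. The left side equals $\frac1m\sum_j\mathbb E\,\mathrm{Var}(F\mid\omega_{-j})$. ∎

**Lemma 5.** *We have $\rho(b)=\max_{p\ge1}r_p(b)$, and hence $\rho(\gamma b)\ge\rho(b)/\sqrt\gamma$ for $\gamma\ge1$. Moreover, there are $P\in[1,t]$ and $u_*\in[u_P(b),t]$ such that*
$$\frac1{u_*}\le\rho(b)=\frac{P^{-\alpha}}{\sqrt{u_*}}\le\frac Pt.\tag{2}$$

*Proof.* Put $p_0=t^{1/(2+2\alpha)}$ and $\rho_0=p_0/t=t^{-(d+2)/(2d+2)}$. Then $r_{p_0}=\rho_0$, and $r_p\le\rho_0$ wherever $u_p=t$. If $b\ge n$, then $u_p=t$ for all $p$ and $u\ge t$, so $\max_pr_p=\rho_0=\rho$.

Let $b<n$, and note that $uv=tb$.

- On $[1,b]$ we have $u_p=t$.
- On $[b,v]$ we have $u_p=tb/p$, and $r_p$ is nondecreasing because $\alpha\le1/2$.
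- On $[v,\infty)$ we have $u_p=u$. The maximum of $r_p$ there is $p_1^{-\alpha}u^{-1/2}$, attained at $p_1=\max\{v,(t/\sqrt u)^{1/(1+\alpha)}\}$.

This proves the formula. The scaling bound follows from $u_p(\gamma b)\le\gamma u_p(b)$.

For (2), take $(P,u_*)=(p_0,t)$ if $\rho=\rho_0$, and $(p_1,u)$ otherwise. In the second case $v\le u$ and $t\le u^2$ imply $p_1^\alpha\le\sqrt u$, which is the first inequality. ∎

### B. Upper bounds in Theorem 2

The variables $Y\phi_k(X)$ have mean $\theta_k$ and are sub-Gaussian with an absolute constant. Step 1 of Algorithm 1 therefore has expected squared $L^2$ error at most $Cp/t$ on its band.

Suppose each coefficient of band $p$ is averaged over at least $s$ entries. For a large enough constant in $\lambda$, all these averages are within $\lambda/2$ of their means, except with probability $t^{-d-4}$.

Whenever $|\hat\theta_k-\theta_k|\le\lambda$, the squared error after thresholding is at most $3\lambda|\theta_k|$. Indeed, a discarded coefficient has $|\theta_k|\le3\lambda$, and a retained one has $|\theta_k|>\lambda$. Clipping bounds the error on the exceptional event by $4p$. The expected squared error on the band is thus at most
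$$Cp^{-\alpha}\sqrt{L/s}+Ct^{-2}.\tag{3}$$

In every branch of step 2 we have $s\ge u_p(\beta)/2$. For the last branch, note that $W\beta\ge p$, so each coefficient is reported by at least $\lfloor W\min(\beta,p)/p\rfloor\ge1$ members.

Clip reported numbers to $[-t^C,t^C]$ and round them to multiples of $t^{-C}$, with $C$ large. By Gaussian tails and $\|\nabla\phi_k\|_\infty\le Ck$, this changes each $\hat\theta_k$ by at most $\lambda/2$, outside an event of probability $t^{-d-4}$. So (3) still holds. Clipping and rounding the reported values at $x$ adds $O(1/t)$ to the root mean squared error.

There are at most $CL$ orthogonal bands. The omitted indices exceed $t^{d/2}$ and contribute at most $1/t$. By Lemma 5, the total squared error is at most $CL^{3/2}\rho(\beta)$.

Each member uses at most $C\beta L^2$ bits. Take $\beta=\lfloor b/(CL^2)\rfloor$, so that $\rho(\beta)\le CL\rho(b)$. This proves the prediction bound, and (1) gives the regret bound. ∎

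### C. Lower bounds in Theorem 2

**The prior.** Write $\rho=\rho(b)$ and take $P,u_*$ from (2). For a small constant $\varepsilon>0$, set
$$m=\lfloor u_*\rho\rfloor,\quad q=\lceil P/m\rceil,\quad p=mq,\quad a^2=\frac{\varepsilon}{u_*L^2},\quad\sigma^2=ma^2 .$$
By (2) we have $1\le m\le P$, and
$$P\le p\le2P,\qquad m\le\sqrt{u_*}\,P^{-\alpha},\qquad n\le u_p(b)\le u_*,\qquad\frac{\varepsilon\rho}{2L^2}\le\sigma^2\le\frac{\varepsilon p}t.\tag{4}$$

Split $\{2,\dots,p+1\}$ into groups $A_1,\dots,A_m$ of size $q$. Draw independently $k_j$ uniform on $A_j$ and $z_j\sim\mathcal N(0,1)$. Put $\omega_j=(k_j,z_j)$ and
$$f=a\sum_{j=1}^mz_j\phi_{k_j}.$$
Then $\mathbb Ef(x)^2=\sigma^2$ for uniform $x$. Also $\mathbb E\sum_kk^\alpha|\theta_k|\le2P^\alpha am\le2\sqrt\varepsilon$, so
$$\mathbb P(f\notin\mathcal B)\le2\sqrt\varepsilon.\tag{5}$$

**Lemma 6.** *For small enough $\varepsilon$, the reports $M=(M_1,\dots,M_W)$ of any $b$-bit ensemble with a fixed seed satisfy*
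$$\mathbb E\big(\mathbb E[f(x)\mid M,\mathbf x]\big)^2\le C\varepsilon\sigma^2$$
*for each context $x$ in the query. The constant does not depend on $\varepsilon$.*

*Proof.* Let $\mathcal G$ be generated by $\mathbf x$ and all training contexts.

**Step 1: reduction to one block.** For a given block, let $\Phi_k\in\mathbb R^n$ list the values of $\phi_k$ at its contexts, so that $|\Phi_k|^2\le2n$. Put
$$h=a\sum_jz_j\Phi_{k_j},\qquad g=a\sum_j\phi_{k_j}(x)\Phi_{k_j}.$$
Given $\omega$ and $\mathcal G$, the reward vector is $\mathcal N(h,\mathrm{Id})$. Let $Q(\mu\mid h)$ be the probability of report $\mu$. As a function of $h$, it is either identically zero, in which case we omit $\mu$, or positive and smooth with bounded gradient. Its Fisher information is
$$\mathcal I(h)=\sum_\mu\nabla Q\,\nabla Q^{\top}/Q.$$

Use a subscript $i$ for block $i$. The operator $\sum_j\phi_{k_j}(x)\partial_{z_j}$ sends $h_i$ to $g_i$. Gaussian integration by parts in $z$, applied to $\prod_iQ_i(\mu_i\mid h_i)$, gives
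$$\mathbb E[f(x)\mid M,(k_j),\mathcal G]=a\,\mathbb E\Big[\sum_is_i\ \Big|\ M,(k_j),\mathcal G\Big],\qquad s_i=\langle g_i,\nabla\ln Q_i(M_i\mid h_i)\rangle.$$
Given $\omega$ and $\mathcal G$, the $s_i$ are independent and centered. Jensen's inequality yields
$$\mathbb E\big(\mathbb E[f(x)\mid M,\mathbf x]\big)^2\le a^2\sum_iJ_i,\qquad J_i=\mathbb E\,g_i^\top\mathcal I_i(h_i)g_i.$$
It suffices to show $WJ_i\le C\varepsilon m$. We fix a block and drop its subscript.

**Step 2: splitting the noise.** Both $g$ and $\mathcal I(h)$ depend on $\omega$. To separate them, write the reward vector as $V+\xi'$, where $V=h+\xi$ and $\xi,\xi'$ are independent $\mathcal N(0,\frac12\mathrm{Id})$ vectors.

Let $\tilde Q(\mu\mid V)$ be the report probability given $V$ and $\mathcal G$, with Fisher information $\tilde{\mathcal I}(V)$. Since $Q(\mu\mid h)=\mathbb E_\xi\tilde Q(\mu\mid h+\xi)$, Cauchy–Schwarz gives
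$$J\le\mathbb E\,g^\top\tilde{\mathcal I}(V)g.\tag{6}$$
The matrix is now determined by $(V,\mathcal G)$, so $g$ can be averaged over its posterior.

Put $y_\mu=\mathbb E[\xi'\mid\text{report}=\mu,V,\mathcal G]$. Then $\nabla\ln\tilde Q=2y_\mu$. Jensen's inequality applied to $e^{2\langle y_\mu,\xi'\rangle}$ gives $e^{2|y_\mu|^2}\le e^{|y_\mu|^2}/\tilde Q$, that is, $|y_\mu|^2\le\ln(1/\tilde Q)$. Conditional expectation reduces covariance, and a report has entropy at most $b\ln2$. Hence
$$0\preceq\tilde{\mathcal I}\preceq2\,\mathrm{Id},\qquad\operatorname{tr}\tilde{\mathcal I}\le3b.\tag{7}$$

**Step 3: typical events.** Let $G_{kl}=\langle\Phi_k,\Phi_l\rangle$ for $2\le k,l\le p+1$. Define
$$E_1=\Big\{\max_{k\ne l}|G_{kl}|\le C\sqrt{nL},\ \ \|G\|\le CL(n+p)\Big\},$$
$$E_2=\Big\{\max_j|z_j|\le3\sqrt L\Big\},\qquad E_3=\Big\{3a\sqrt L\max_k|\langle\Phi_k,V\rangle|\le\tfrac12\Big\}.$$

The matrix $G$ has mean $n\,\mathrm{Id}$ and is a sum of independent positive semidefinite matrices of norm at most $2p$. The matrix Chernoff bound [Tro12, Theorem 1.1] gives $\mathbb P(\|G\|\ge y)\le p(en/y)^{y/(2p)}$ for $y\ge n$. Together with Hoeffding's inequality for the entries and $p\le2t$, this gives $\mathbb P(E_1^c)\le t^{-2}$. Gaussian tails give $\mathbb P(E_2^c)\le t^{-2}$.

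On $E_1\cap E_2$, except with probability $t^{-2}$, every $k$ satisfies
$$3a\sqrt L\,|\langle\Phi_k,V\rangle|\le Ca^2L\big(n+m\sqrt{nL}\big)+CaL\sqrt n\le C\sqrt\varepsilon,$$
where we used (4). For small $\varepsilon$, the three events therefore hold together with probability at least $1-3t^{-2}$.

We always have $g^\top\tilde{\mathcal I}g\le8m^2a^2n\le8\varepsilon m^2$. Since $mW\le t^2$, the exceptional event contributes at most $24\varepsilon m/W$ to (6).

**Step 4: the posterior.** Fix $(V,\mathcal G)$ in $E_1\cap E_3$. Let $\nu$ be the law of $\omega$ given $V$, $\mathcal G$ and $E_2$. It does not depend on $\mathbf x$.

Write $\eta_j=az_j\Phi_{k_j}$. Relative to its prior conditioned on $|z_j|\le3\sqrt L$, the law of $\omega_j$ given $\omega_{-j}$ has density proportional to
$$\exp\Big(\langle\eta_j,V\rangle-\tfrac12|\eta_j|^2-\sum_{l\ne j}\langle\eta_j,\eta_l\rangle\Big).$$
Here $|\langle\eta_j,V\rangle|\le\frac12$ and $|\eta_j|^2\le C\varepsilon$. The groups are disjoint, so for $l\ne j$,
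$$|\langle\eta_j,\eta_l\rangle|\le Ca^2L^{3/2}\sqrt n\le C\varepsilon/m.$$

For small $\varepsilon$, the exponent lies in $[-1,1]$, so the normalized density is at most $e^2$. Changing one $\omega_l$ changes the exponent by at most $C\varepsilon/m$, and hence changes the conditional law by at most $1/(2m)$ in total variation. Theorem 1 now gives, for $w\in\mathbb R^n$,
$$\mathrm{Var}_\nu\langle w,g\rangle\le\frac{4e^2a^2}q\sum_k\langle w,\Phi_k\rangle^2\le\frac{4e^2a^2}q\|G\|\,|w|^2.$$

Thus $\Sigma=\mathrm{Cov}_\nu(g)$ has norm at most $Cma^2L\max(1,n/p)$. Its rank is at most $\min(n,p)$. By (7) and (4),
$$W\operatorname{tr}(\tilde{\mathcal I}\Sigma)\le Cma^2L\cdot W\min(b,n,p)\max(1,n/p)\le Cma^2L\,u_p(b)\le C\varepsilon m.\tag{8}$$

The posterior mean of $g$ is $\bar g=a\sum_k\nu_k\phi_k(x)\Phi_k$, where $\nu_k\le e^2/q$ is the posterior probability that index $k$ is used. The context $x$ is independent of $V$ and the training contexts. Orthonormality and (4) give
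$$W\,\mathbb E_x|\bar g|^2=Wa^2\sum_k\nu_k^2|\Phi_k|^2\le Cm\,\frac{t\sigma^2}p\le C\varepsilon m.\tag{9}$$

Finally, on $E_1\cap E_3$,
$$\mathbb E\big[g^\top\tilde{\mathcal I}g\,\mathbf 1_{E_2}\mid V,\mathcal G\big]\le\mathbb E_\nu\,g^\top\tilde{\mathcal I}g\le\operatorname{tr}(\tilde{\mathcal I}\Sigma)+2|\bar g|^2 .$$
Combining (6), Step 3, (8) and (9) proves $WJ\le C\varepsilon m$. ∎

**From Lemma 6 to regret.** One available choice is the better of items 1 and 2, together with items $3,\dots,K+1$. The prior is centered, so the expected optimal reward is at least $\frac12\mathbb E|f(x_1)-f(x_2)|$.

Given the indices and the query, this difference is centered Gaussian with variance $a^2Z$, where $Z=\sum_j(\phi_{k_j}(x_1)-\phi_{k_j}(x_2))^2$. We have $Z\le8m$ and $\mathbb EZ=2m$, so $\mathbb E\sqrt Z\ge\sqrt{m/2}$. The expected optimal reward is therefore at least $\sigma/(2\sqrt\pi)\ge\sigma/4$.

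For each seed, $D$ is a function of $(M,\mathbf x)$. By Lemma 6 its expected reward is at most $CN\sqrt\varepsilon\,\sigma$.

The realized regret is at most $\sum_j|f(x_j)|$. By (5) and Cauchy–Schwarz, the event $f\notin\mathcal B$ contributes at most $\sqrt2N\varepsilon^{1/4}\sigma$ to its expectation. Choosing $\varepsilon$ small gives
$$\mathbb E\big[\mathrm{Reg}(f)\mathbf 1_{f\in\mathcal B}\big]\ge\sigma/8\ge c\sqrt\rho/L.\tag{10}$$
This is the regret lower bound.

For the prediction lower bound, apply (10) with $N=2$, $K=1$ and $2b$ bits. Then use (1) and $\rho(2b)\ge\rho(b)/\sqrt2$. ∎

### D. Proof of Theorem 3

Put $\bar u=\max\{n,t^{2/(d+2)}\}$ and $P=(t/\sqrt{\bar u})^{1/(1+\alpha)}$. Then $\bar\rho=P/t=P^{-\alpha}\bar u^{-1/2}$. Also $\bar u\bar\rho\ge1$, with equality if $\bar u>n$.

**Upper bound.** Each member uses unthresholded coefficients on the bands $p\le P$. After averaging, these cost $CP/t$.

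If $\bar u=n$, each member thresholds the remaining bands with $p\le t^{d/2}$ at size $n$. By (3) and convexity, these bands and the omitted tail cost at most $C\sqrt L\,\bar\rho$. If $\bar u>n$, the members set all remaining coefficients to zero, at a cost of at most $P^{-2\alpha}=\bar\rho$.

**Lower bound.** Fix a prior and a seed. By convexity and permutation of the blocks, we may assume that all members use the same rule $\hat f_1$. If the Bayes error is finite, $\hat f_1$ is square integrable.

The blocks are i.i.d. given $f$, so the average $\hat f$ satisfies $\mathbb E\|\hat f\|^2\ge\mathbb E\|\hat f_1\|^2/W$. Completing the square gives
$$\mathbb E\|\hat f-f\|^2\ge\mathbb E\|f\|^2-2\,\mathbb E\langle\hat f_1,\mathbb E[f\mid S_1]\rangle+\frac{\mathbb E\|\hat f_1\|^2}W\ge\mathbb E\|f\|^2-W\,\mathbb E\big\|\mathbb E[f\mid S_1]\big\|^2.\tag{11}$$

Take $p=\lceil P\rceil$, $m=\lfloor\bar u\bar\rho\rfloor$ and $a^2=1/(8\bar u)$. Let $f=a\sum_{j\le m}z_j\phi_{k_j}$, with all variables independent. Each $k_j$ is uniform on $\{1,\dots,p\}$, and $z_j$ equals $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Then $amp^\alpha\le1$, so $f\in\mathcal B$. Also $\mathbb E\|f\|^2=ma^2/2$.

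Consider one summand. Reveal and subtract all the others, which can only increase the second moment of its posterior mean. Let $\Lambda_k^\pm$ be the density of $\mathcal N(\pm a\Phi_k,\mathrm{Id})$ relative to $\mathcal N(0,\mathrm{Id})$. The marginal density $\bar\Lambda$ of the remaining reward vector is at least $\frac12$.

The $k$th coefficient of the posterior mean is $a(\Lambda_k^+-\Lambda_k^-)/(4p\bar\Lambda)$. Under the reference law, $(\Lambda_k^+-\Lambda_k^-)^2$ has mean $4\sinh(a^2|\Phi_k|^2)$. So this coefficient has second moment at most
$$\frac{a^2}{2p^2}\sinh(2na^2)\le\frac{2na^4}{p^2}.$$

Summing over $k$, and using the triangle inequality over the $m$ summands, gives $\mathbb E\|\mathbb E[f\mid S_1]\|^2\le2nm^2a^4/p$. Since $tma^2/p\le1/8$, the right side of (11) is at least $ma^2/4\ge\bar\rho/64$. ∎

### E. Proof of Corollary 4

The upper bounds follow by summing Theorem 2 over the rounds.

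For the lower bounds, use the prior of Appendix C with $n=W=\lfloor\sqrt T\rfloor$ in the first case, and with $n=T$, $W=1$ in the second. An ensemble with fewer or smaller blocks is a special case that ignores some data. Hence (10) holds in every round under the same prior. Summing it over the $T$ rounds proves the claim. ∎
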